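\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\N}{N}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}\newcommand{\br}{\mathbf{r}}
\newcommand{\cX}{\mathcal X}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}\newcommand{\cR}{\mathcal R}

\title{\bf Matching Along the Treatment Lattice:\\
minimax rates and calibrated forests\\ for heterogeneous main and interaction effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Factorial causal models give the baseline, each main effect and each interaction a function of its own, in the belief that higher-order effects are simpler and therefore easier to learn. We determine how far this is true in an observational study where only overlap is assumed of the treatment assignment. Let the effect of a set $A$ of treatments have H\"older smoothness $\alpha_A$ in $d$ covariates, nondecreasing in $A$. The minimax rate for the effect of $S$ is $n^{-1/s_S}$, where
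\[
s_S=2+\frac d{\alpha_S}+\min\sum_{i=0}^{|S|-1}\frac1{2^{i+1}}\Big(\frac d{\alpha_{A_i}}-\frac d{\alpha_S}-2\Big)_+
\]
and the minimum is over chains $\varnothing=A_0\subsetneq\dots\subsetneq A_{|S|}=S$. The lower bound holds at every smoothness. It is attained, up to a constant, whenever the components with a nonzero term have smoothness at most one, which is automatic for $d\le2$. The formula is a case of a general theorem covering any contrast, any set of populated cells and any ordering of the smoothness indices. For smoothness at most one, a Bayesian forest with one suitably deep tree per component and no propensity model attains the rate, and slight undersmoothing calibrates its unit-level credible intervals.

\smallskip\noindent Keywords: factorial effects; treatment interaction; heterogeneous treatment effects; minimax rate; matching; Bayesian causal forest.
\end{abstract}

\section{Introduction}
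Suppose a pharmacologist wants to learn from a registry whether two drugs interact in patients of a given kind. The natural comparison involves four patients: one on neither drug, one on each, and one on both. Nobody was randomized, so the four must resemble one another. But how closely, and must they all be equally alike? Prognosis may be a very irregular function of the covariates, the effect of one drug less so, and the interaction nearly constant. Close quadruples are much scarcer than close pairs, so the answer decides how large the registry has to be.

The factorial causal forest of \citet{sarti} is built on this ordering of complexity. It fits one forest per element of the treatment lattice and shrinks the higher orders more strongly. Its theory does not say what the ordering is worth. Theorem~1 of that paper gives every component the contraction rate of the roughest one, while its Corollary~1 speaks of the component's \emph{own rate} $n^{-\alpha_S/(2\alpha_S+d)}$, the rate available if all other components were known. Calibration of unit-level intervals is left open. Sharp results exist for a single treatment, but there only one function stands between the data and the target. An interaction of order $m$ sits above $2^m-1$ functions, each with its own scale.

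We show that in general neither rate is the right one. We obtain (i) the minimax rate of a main effect or interaction, as a shortest path in the lattice (Theorem~\ref{thm:chain}); (ii) the rate of any identified contrast, with empty cells and without any ordering of smoothness (Theorem~\ref{thm:general}); (iii) the exact condition under which an effect can be learned at its own rate (Corollary~\ref{cor:own}); (iv) the gain from randomizing only some treatments (Corollary~\ref{cor:design}); and (v) a forest posterior that attains the rate and has calibrated unit-level intervals (Theorem~\ref{thm:forest}). One range of intermediate smoothness, described in \S\ref{sec:disc}, is covered by our lower bound only. Table~\ref{tab:pos} compares these results with the closest ones.

\begin{table}[H]\centering\small
\caption{The closest results and what is added here.}\label{tab:pos}
\begin{tabular}{@{}p{3.6cm}p{5.7cm}p{5.4cm}@{}}
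\toprule
Source & Result & Added here\\
\midrule
\citet{sarti} & whole lattice; upper bound at the rate of the roughest component & the sharp rate of each component; unit-level coverage\\
\citet{gaohan} & one treatment, overlap alone; rate up to logarithms & any number of treatments and scales; no logarithms\\
\citet{kennedy}; \citet{liu} & one treatment, smooth propensity, conditions on the covariate density & interactions; an unknown design that is merely bounded\\
\citet{hou} & one treatment, smooth propensity, rough density; sharp exponent & interactions; empty cells; matching up to constants\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
The decomposition of causal effects into main effects and interactions is developed by \citet{dasgupta} and \citet{egami}, and inference on its heterogeneity in randomized trials by \citet{nakamura}. Bayesian causal forests are due to \citet{hahn}. The contraction theory of piecewise-constant forests \citep{rockova} covers smoothness at most one, as does our Theorem~\ref{thm:forest}. That a smooth component can sometimes be learned at its own rate next to a rougher one is known for varying-coefficient and additive models \citep{fanzhang,geer}.

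For one treatment, \citet{gaohan} showed that one should keep only unusually close treated--control pairs. They obtained the exponent $1/(1+d/2\alpha_\varnothing+d/2\alpha_{\{1\}})$, with a lower bound in which the regression functions may depend on the realized covariates. \citet{kennedy} and \citet{liu} treat smooth propensities under pointwise and global loss, and \citet{hou} allow a rough covariate density. Our one-treatment exponent is that of Gao and Han, and we do not claim it as new. We know of no earlier sharp rate for an interaction below the own-rate threshold.

Our lower bound belongs to the line of mixture arguments in which the design and the regression are perturbed together \citep{robins09}. \citet{aronow}, studying variance estimation, use products of local density perturbations, match density-weighted moments, and reweight the prior to cancel the normalizing constant. We use all three devices. The new difficulty is that a region at one scale may contain polynomially many units, so moments cannot be matched unit by unit. We match them for rare clusters, recursively over the scales. Our count of matched sets is modelled on the threshold for small subgraphs of a random graph \citep{bollobas}. The sparsity argument in Lemma~\ref{lem:l1} parallels bounds for block-structured integer programs \citep{eisenbrand}.

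\section{The factorial model and its matching patterns}
\subsection{Model and estimands}
Let $\mathcal L$ be a family of $K$ subsets of $\{1,\dots,T\}$ that is closed under taking subsets, such as the full lattice or its order-$r$ truncation. Let $\cZ\subseteq\{0,1\}^T$ be the populated cells and $\cX=[0,1]^d$, with the sup-norm. We observe $n$ independent copies of $(x,Z,y)$ with
\begin{equation}\label{eq:model}
y=\sum_{S\in\mathcal L}D^S(Z)\,\beta_S(x)+\varepsilon,\qquad D^S(z)=\prod_{t\in S}z_t .
\end{equation}
Under consistency and unconfoundedness, $\beta_\varnothing$ is the baseline and the other $\beta_S$ are the conditional main effects and interactions.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\beta_S$ lies in the H\"older ball of order $\alpha_S\in(0,\infty]$ and radius $L$. Order one means Lipschitz, and order $\infty$ means a constant in $[-L,L]$.
\end{assumption}
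\begin{assumption}[Overlap and noise]\label{as:design}
With respect to the uniform law on $\cX\times\cZ$, the pair $(x,Z)$ has an unknown density $p$ with $1/\bar p\le p\le\bar p$, where $\bar p>1$. The error $\varepsilon$ is $\N(0,1)$ and independent of $(x,Z)$.
\end{assumption}

Write $\mathcal P$ for this model. A \emph{contrast} is $\theta(x)=\ell\cdot\beta(x)$ with $\ell\in\R^K$, and the unit vector $\ell=e_S$ gives $\beta_S$. Its minimax risk is
\[
\cR_n(\ell)=\inf_{\hat\theta}\sup_{\mathcal P}\big[\E\{\hat\theta(x_0)-\theta(x_0)\}^2\big]^{1/2},
\]
where $x_0\in\cX$ is fixed. Every bound on $\cR_n$ below also holds with the squared error integrated over $\cX$. A vector outcome with a fixed nonsingular covariance has the same rates: the upper bounds apply to each coordinate, and whitening reduces the lower bounds to the scalar case.

Number the components so that $\alpha_1\le\dots\le\alpha_K$, putting smaller sets first in case of ties, and identify a set with its number. Put
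\[
w_j=d/\alpha_j,\qquad a(z)=(D^S(z))_{S\in\mathcal L},\qquad H_j=\{\ell\in\R^K:\ell_1=\dots=\ell_j=0\}.
\]
To within an error $\delta$, component $j$ is constant on cubes of volume $\delta^{w_j}$ if $\alpha_j\le1$, and is a polynomial there otherwise. We write the sample size as $n=\delta^{-s}$ and look for the smallest $s$ that allows accuracy $\delta$.

\subsection{One count for every matched comparison}
A \emph{pattern} of level $0$ is a cell $z\in\cZ$. A pattern of level $j\ge1$ is a nonempty finite list $P=(P_1,\dots,P_r)$ of patterns of level $j-1$. A pattern is thus a rooted tree whose leaves are cells. It describes a matched set in which the units below each level-$j$ vertex share a cube of volume $\delta^{w_j}$. Component $j$ can be cancelled within such a cube, so the contrasts that the pattern measures are
\[
V(z)=\spn a(z),\qquad V(P)=H_j\cap\textstyle\sum_iV(P_i).
\]
If $P$ has $N_i$ vertices at level $i$, the sample contains on average about $\delta^{-\bar u(P)}$ such matched sets, where
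\[
\bar u(P)=N_0s-\sum_{i=1}^j(N_{i-1}-N_i)w_i .
\]
A pattern is only as plentiful as its scarcest part. Let $u(P)$ be the minimum of $\bar u$ over all \emph{prunings} of $P$, a pruning being a nonempty set of leaves with their ancestors. Then $u(z)=\bar u(z)=s$ and
\begin{equation}\label{eq:rec}
\bar u(P)=w_j+\sum_i\{\bar u(P_i)-w_j\},\qquad
u(P)=w_j+\min_{I\ne\varnothing}\sum_{i\in I}\{u(P_i)-w_j\}.
\end{equation}
To average out the noise in a contrast whose roughest component is $m$, one needs $\delta^{-2}$ matched sets in a cube of volume $\delta^{w_m}$. This suggests defining
\begin{equation}\label{eq:K}
F_j(t)=\!\!\sum_{\substack{P\text{ of level }j\\ u(P)\ge t}}\!\!V(P),\qquad
\cK(s)=\sum_{m=1}^KF_{m-1}(w_m+2),\qquad
s(\ell)=\min\{s:\ell\in\cK(s)\}.
\end{equation}
By \eqref{eq:rec}, $u(P)\le\min_iu(P_i)$, with equality when every $u(P_i)\ge w_j$. Hence
\begin{equation}\label{eq:F}
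F_j(t)=H_j\cap F_{j-1}(t)\qquad\text{for }t\ge w_j .
\end{equation}
Deleting a child that is not needed to span $\sum_iV(P_i)$ cannot decrease $u$. So only the finitely many patterns with at most $K$ children per vertex matter in \eqref{eq:K}. Each $u(P)$ is continuous, increasing and piecewise linear in $s$. Also $\cK(s)=\{0\}$ for $s<2$, and $\cK(s)=\spn a(\cZ)$ for $s\ge w_1+2$. Thus $s(\ell)$ is well defined, by a finite computation, for every nonzero $\ell\in\spn a(\cZ)$. These are the identified contrasts.

\section{Minimax theory}
\subsection{Main effects and interactions}
Let $\ind_A$ be the cell in which exactly the treatments in $A$ are given.

\begin{assumption}[Heredity and support below $S$]\label{as:her}
For all $A\subseteq B\subseteq S$, we have $\alpha_A\le\alpha_B$ and $\ind_A\in\cZ$.
\end{assumption}

\begin{theorem}[The shortest chain]\label{thm:chain}
Let $S\in\mathcal L$ and let Assumptions~\textup{\ref{as:smooth}--\ref{as:her}} hold. Define
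\begin{equation}\label{eq:chain}
s_S=2+w_S+\min_{\varnothing=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_{|S|}=S}\ \sum_{i=0}^{|S|-1}2^{-(i+1)}\,(w_{A_i}-w_S-2)_+ .
\end{equation}
Then $s(e_S)=s_S$ and $\cR_n(e_S)\gtrsim n^{-1/s_S}$. If some minimizing chain has $\alpha_{A_i}\le1$ in each of its nonzero terms, then $\cR_n(e_S)\asymp n^{-1/s_S}$.
\end{theorem}

The last condition places no limit on $\alpha_S$. It always holds when $d\le2$, because a nonzero term forces $\alpha_{A_i}<d/2$. The optimal comparison is nested. Units that differ in one treatment are paired at the scale of the baseline. Pairs that differ in a second treatment are paired at the coarser scale of the first main effect, and so on up the chain. Components off the chain do not affect the rate, and each step up the chain counts half as much as the previous one.

\begin{corollary}[When the own rate is attainable]\label{cor:own}
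Under Assumptions~\textup{\ref{as:smooth}--\ref{as:her}}, at every smoothness, $\cR_n(e_S)\asymp n^{-1/(2+d/\alpha_S)}$ if and only if $\alpha_\varnothing\ge d/(2+d/\alpha_S)$. Otherwise the risk is larger by a power of $n$. In particular, a constant interaction of any order is estimable at rate $n^{-1/2}$ if and only if $\alpha_\varnothing\ge d/2$.
\end{corollary}
\begin{proof}
The condition says that $w_\varnothing\le w_S+2$. If it holds, every term of the sum in \eqref{eq:chain} vanishes. If it fails, the first term of every chain is positive.
\end{proof}

In the other direction, $s_S\le\max(w_\varnothing,2+w_S)$. So wherever the bounds match and $\alpha_S>\alpha_\varnothing$, the minimax rate beats the rate $n^{-1/(2+w_\varnothing)}$ of the baseline by a power of $n$.

\subsection{Arbitrary contrasts, supports and smoothness profiles}
\begin{theorem}[The general rate]\label{thm:general}
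Let Assumptions~\textup{\ref{as:smooth}--\ref{as:design}} hold and let $0\ne\ell\in\spn a(\cZ)$.
\begin{enumerate}
\item[(i)] $\cR_n(\ell)\gtrsim n^{-1/s(\ell)}$. Moreover, for some $c>0$ and all large $n$,
\[
\inf_{\hat\theta}\sup_{\mathcal P}\Pr\big\{|\hat\theta(x_0)-\theta(x_0)|\ge c\,n^{-1/s(\ell)}\big\}\ge1/3 .
\]
\item[(ii)] If every component has $\alpha_j\le1$ or $w_j\le w_K+2$, then $\cR_n(\ell)\asymp n^{-1/s(\ell)}$.
\end{enumerate}
\end{theorem}

Applied to the posterior median, part (i) shows that no posterior for $\theta(x_0)$ contracts faster uniformly over $\mathcal P$, whatever the prior and whether or not it uses estimated propensities.

The proofs are in Appendix~\ref{app}. The lower bound has two stages. We first look at the realized design and build a perturbation that moves $\theta$ but changes the mean of very few units. Such a perturbation is not a legitimate alternative, because it depends on the sample. We then construct a prior on the design density and the regression functions, fixed in advance, under which the functions behave as if they had been chosen after seeing the design.

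\begin{corollary}[What knowledge of the assignment is worth]\label{cor:design}
Let $\cZ=\{0,1\}^T$.
\begin{enumerate}
\item[(i)] Suppose the treatments in $S_0\subseteq S$ are assigned by fair coins, independently of each other, the covariates and the other treatments. Then the risk bounds of Theorem~\ref{thm:chain} hold with the minimum in \eqref{eq:chain} taken over chains $S_0=A_0\subsetneq\dots\subsetneq A_{|S\setminus S_0|}=S$.
\item[(ii)] The lower bounds of Theorems~\ref{thm:chain} and~\ref{thm:general} persist if the treatments are known to be conditionally independent given $x$.
\end{enumerate}
\end{corollary}

\section{A forest with optimal rate and calibrated intervals}
The matched sets never have to be formed, because the Gaussian likelihood finds them. Fix a contrast $\ell$, put $\delta=n^{-1/s(\ell)}$, and choose an undersmoothing constant $\epsilon\in(0,1]$. Let $\cD_j$ be the partition of $\cX$ into the largest dyadic cubes of volume at most $(\epsilon\delta)^{w_j}$. These partitions are nested. Model $\beta_j$ by a single tree whose leaves are the cubes of $\cD_j$, give the leaf values independent centred Gaussian priors, and let their common variance tend to infinity.

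When $\theta(x)$ is estimable in the resulting linear model, its posterior is $\N\{\hat\theta(x),\hat v(x)\}$. Here $\hat\theta(x)=\sum_i\gamma_iy_i$ is the least-squares estimator and $\hat v(x)=\|\gamma\|_2^2$. Otherwise we set $\hat\theta(x)=0$ and $\hat v(x)=\infty$.

\begin{theorem}[Optimality and unit-level coverage]\label{thm:forest}
Let Assumptions~\textup{\ref{as:smooth}--\ref{as:design}} hold with every $\alpha_j\in(0,1]\cup\{\infty\}$, and let $0\ne\ell\in\spn a(\cZ)$. Uniformly over $x\in\cX$ and over $\mathcal P$:
\begin{enumerate}
\item[(i)] $\E\{\hat\theta(x)-\theta(x)\}^2\le C_\epsilon\delta^2$ and $\Pr\{\hat v(x)\le C_\epsilon\delta^2\}\to1$;
\item[(ii)] the coverage of the equal-tailed credible interval for $\theta(x)$ is within $C\epsilon^2+o(1)$ of its nominal level, where $C$ does not depend on $\epsilon$.
\end{enumerate}
\end{theorem}

If $\epsilon\to0$ slowly enough, coverage is asymptotically exact and the length exceeds the minimax rate by an arbitrarily slowly growing factor. This posterior ignores the assignment mechanism. When propensities are known, that can be costly \citep{robinsritov}. Under overlap alone, Theorems~\ref{thm:general} and~\ref{thm:forest} show that it costs nothing in rate.

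\section{Two illustrations}
Take $T=2$ and $d=4$. Let the baseline, the two main effects and the interaction have smoothness $1/4$, $1/3$, $2/5$ and $1$, so that $w=(16,12,10,4)$. The chain through $\{2\}$ gives $6+10/2+4/4=12$, and the chain through $\{1\}$ gives $12.5$. The order in which the two differences are taken therefore changes the exponent. Table~\ref{tab:ex} shows that, if only one treatment can be randomized, it should here be the one with the smoother main effect.

\begin{table}[H]\centering
\caption{Rates for the interaction surface in the first illustration.}\label{tab:ex}
\begin{tabular}{lc}
\toprule
Rate of the roughest component & $n^{-1/18}$\\
Minimax rate, observational study & $n^{-1/12}$\\
Minimax rate, treatment 1 randomized & $n^{-1/9}$\\
Minimax rate, treatment 2 randomized & $n^{-1/8}$\\
Minimax rate, both randomized (own rate) & $n^{-1/6}$\\
\bottomrule
\end{tabular}
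\end{table}

Without heredity the best pattern need not be binary. Let both main effects have $w=16$, and let the baseline and the interaction have $w=4$. A comparison that involves the interaction and cancels both main effects must contain the cells $11$, $10$ and $01$, so it has $u\le3s-32$. Matching just these three leaves $\beta_{\{1,2\}}-\beta_\varnothing$, and the untreated units supply $\beta_\varnothing$ separately. Solving $3s-32=6$ gives the rate $n^{-3/38}$.

\section{Discussion}\label{sec:disc}
Giving each element of the treatment lattice its own function, with its own complexity, improves the attainable rate by a power of $n$. It does not remove the cost of a rough baseline. Formula \eqref{eq:chain} says how much of that cost remains and which components are responsible for it.

Three limits of the results should be kept in view. First, if every minimizing chain passes through a component with $1<\alpha_A<d/(2+d/\alpha_S)$, we prove only the lower bound. This requires $d\ge3$. In the problems of \citet{aronow} and \citet{hou} the exponent changes form at smoothness one, so we do not expect \eqref{eq:chain} to be sharp there. Second, the forest of Theorem~\ref{thm:forest} has fixed trees tuned to one contrast, and it uses the smoothness indices and the noise variance. We make no claim about the default prior of \citet{sarti} or about adaptation. Third, $T$ is fixed and the propensities have no smoothness. Smooth propensities can improve the rates, as they do for one treatment.

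\appendix
\section{Appendix: proofs and technical conditions}\label{app}
Constants $c,C>0$ may change from line to line. They do not depend on $n$, on the point $x$ or on the law in $\mathcal P$, and $n$ is taken large. The \emph{design} is $\omega=(x_i,Z_i)_{i\le n}$.

Unrolling the definition of $V$ gives a description that we use twice. A vector lies in $V(P)$ if and only if the leaves of $P$ can be given real weights with the following property. The weighted sum $\ell_v$ of the vectors $a(z)$ below each level-$j$ vertex $v$ lies in $H_j$, and at the root it equals the given vector.

\subsection{The chain formula}\label{app:chain}
We prove that $s(e_S)=s_S$. Put $\sigma=w_S+2$ and $\Delta_j=(w_j-\sigma)_+$. Let $k$ be the number of $j$ with $\Delta_j>0$, so that $k<S$. By heredity and our rule for ties, $A$ precedes $B$ whenever $A\subsetneq B\subseteq S$.

\emph{Every chain gives a pattern.} Fix a chain. For $B\subseteq S\setminus A_i$ define a pattern $P_{i,B}$ of level $A_i-1$ as follows, inserting vertices with a single child at all unmentioned levels. The pattern $P_{0,B}$ has the one leaf $\ind_B$. The pattern $P_{i+1,B}$ joins $P_{i,B}$ and $P_{i,B\cup(A_{i+1}\setminus A_i)}$ at level $A_i$. Taking differences shows inductively that $V(P_{i,B})$ contains the indicator vector of $\{B':A_i\subseteq B'\subseteq A_i\cup B\}$. In particular $e_S\in V(P_{|S|,\varnothing})$.

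By \eqref{eq:rec}, $u_i=u(P_{i,B})$ satisfies $u_0=s$ and $u_{i+1}=\min(u_i,2u_i-w_{A_i})$. Let $t_i=\sum_{i\le l<|S|}2^{i-l-1}\Delta_{A_l}$. Since $\Delta_{A_l}$ is nonincreasing, $t_{i+1}=2t_i-\Delta_{A_i}\le t_i$. If $s=\sigma+t_0$, induction gives $u_i\ge\sigma+t_i$, and so $u_{|S|}\ge\sigma$. Hence $s(e_S)\le s_S$.

\emph{No pattern beats the best chain.} Suppose $e_S=\sum_m\ell^{(m)}$ with $\ell^{(m)}\in F_{m-1}(w_m+2)$. For $j<S$, the partial sum $\sum_{m\le j}\ell^{(m)}=e_S-\sum_{m>j}\ell^{(m)}$ lies in $H_j$. By \eqref{eq:F} and induction, the $j$th partial sum lies in $F_{j-1}(w_j+2)$ for every $j\le S$. For $j=S$ it has $S$-coordinate one and lies in $F_{S-1}(\sigma)\subseteq F_k(\sigma)$. So there is a weighted pattern $P$ of level $k$, with $u(P)\ge\sigma$, whose root sum has a nonzero $S$-coordinate.

Call a vertex $v$ \emph{active on} $A$ if $\ell_v(A')\ne0$ for some $A'\subseteq A$. Delete the vertices that are not active on $S$, with their descendants. This is a pruning, and it leaves the coordinates $A\subseteq S$ of the remaining sums unchanged. Let $N_j$ count its vertices at level $j$. Its $\bar u$ is at least $\sigma$, and summation by parts turns this into
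\begin{equation}\label{eq:abel}
s-\sigma\ \ge\ \frac1{N_0}\sum_{j\le k}(N_{j-1}-N_j)\Delta_j\ =\ \sum_{j\le k}(\Delta_j-\Delta_{j+1})\Big(1-\frac{N_j}{N_0}\Big).
\end{equation}

Working down from the root, attach to each vertex $v$ a nested family $\cC_v$ of subsets of $S$. The root inherits $\{S\}$. Any other vertex inherits those members of its parent's family on which it is active, and these include $S$. Inside the smallest inherited set choose a minimal $A_v$ with $\ell_v(A_v)\ne0$, and add it to the family. Finally, extend the family of each leaf to a maximal chain from $\varnothing$ to $S$.

Fix $v$, and let $I_v$ be the set of leaves reached from $v$ through vertices active on $A_v$. The chain of each such leaf contains $A_v$. The other leaves below $v$ together contribute nothing to the coordinates $A\subseteq A_v$ of $\ell_v$. Hence the weights on $I_v$ induce a signed measure on $\{0,1\}^{A_v}$ that annihilates every monomial except the top one. By M\"obius inversion this measure is a nonzero multiple of the parity function. Therefore $|I_v|\ge2^{|A_v|}$.

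Let $r_j(\cC)$ be the number of members of a chain $\cC$ among the first $j$ components. If $v$ has level $j$, then $\ell_v(A)=0$ for every $A\subseteq S$ among the first $j$. So $A_v$ and its supersets in $S$ come later, and $r_j(\cC_i)\le|A_v|$ for $i\in I_v$. It follows that $\sum_{i\in I_v}2^{-r_j(\cC_i)}\ge1$. Summing over the vertices of level $j$ gives $N_j\le\sum_i2^{-r_j(\cC_i)}$, where $i$ runs over all leaves. Then \eqref{eq:abel} yields
\[
s-\sigma\ \ge\ \frac1{N_0}\sum_i\ \sum_{j\le k}(\Delta_j-\Delta_{j+1})\big(1-2^{-r_j(\cC_i)}\big).
\]
For a chain $(A_l)$, the inner sum equals $\sum_l2^{-(l+1)}\Delta_{A_l}$, which is at least $s_S-\sigma$. Hence $s\ge s_S$.\qed

\subsection{The upper bound}
We use the partitions $\cD_j$ with a fixed $\epsilon$, on which the constants of this subsection may depend.

\begin{lemma}[Matching weights]\label{lem:upper}
Let $n=\delta^{-s}$, $\sigma=w_m+2$ and $k=\#\{j:w_j>\sigma\}$. Suppose $\ell\in H_{m-1}$ is a finite sum of vectors $\ell^{(r)}\in V(P_r)$. Suppose each $P_r$ has level $k$, has $u(P_r)\ge\sigma$, and branches only at levels with $\alpha_j\le1$. Then for each $x$, with probability at least $1-Ce^{-c/\delta^2}$, there are weights $\gamma=\gamma(\omega)$ such that
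\[
\|\gamma\|_2\le C\delta,\qquad\Big|\sum_i\gamma_i\,a(Z_i)\cdot\beta(x_i)-\ell\cdot\beta(x)\Big|\le C\delta
\]
for every $\beta$ satisfying Assumption~\ref{as:smooth}. The difference is zero for every $\beta$ whose $j$th component is constant on the cubes of $\cD_j$, for all $j$.
\end{lemma}
\begin{proof}
Note that $s\ge\sigma\ge2$. Except with probability $e^{-cn}$, the sample contains a Poisson sample of mean size $n/2$. Split it at random into independent Poisson samples, one for each leaf of each $P_r$. A \emph{copy} of a pattern picks for every leaf a unit in the right cell from that leaf's sample, so that the units below each level-$j$ vertex share a cube of $\cD_j$.

\emph{Copies exist.} Let $P$ be a level-$j$ subtree of some $P_r$. Let $E$ be a dyadic cube, at least as large as those of $\cD_j$ if $j\ge1$. We claim that
\begin{equation}\label{eq:exist}
\Pr(E\text{ contains a copy of }P)\ge c\min\{1,|E|\,\delta^{-u(P)}\}.
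\end{equation}
This is clear for $j=0$. For $j\ge1$, induction and independence show that a cube of $\cD_j$ contains a copy with probability at least $c\prod_i\min\{1,\delta^{w_j-u(P_i)}\}$, the product being over the children of the root. By \eqref{eq:rec} this equals $c\min\{1,\delta^{w_j-u(P)}\}$. The cube $E$ consists of order $|E|\delta^{-w_j}$ such cubes, which are independent. This proves \eqref{eq:exist}.

\emph{A copy measures its contrast.} The units below a level-$j$ vertex either are a single unit or share a cube of $\cD_{j'}$ for a branching level $j'\le j$. Since $\alpha_{j'}\le1$, each of $\beta_j,\dots,\beta_K$ varies by at most $C\delta$ over them. Apply the leaf weights of $\ell^{(r)}$ to a copy of $P_r$. For $j\le k$, the coefficients of $\beta_j$ sum to zero below every level-$j$ vertex. So the weighted sum of outcomes has mean $\ell^{(r)}\cdot\beta(x^*)+O(\delta)$, where $x^*$ is the covariate of any unit in the copy.

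\emph{Interpolation.} Fix a degree at least as large as every finite $\alpha_j$. Take small disjoint dyadic subcubes of the unit cube around a unisolvent set of points, and call them a stencil. Whichever point is picked in each, bounded weights on these points reproduce the value of every polynomial of that degree at any given point of the cube. By Taylor's theorem, on a cube of side $h$ the rescaled stencil reproduces $\beta_j$ with error $O(h^{\alpha_j})$, and it reproduces constants exactly.

Call the largest dyadic cubes of volume at most $(\epsilon\delta)^\sigma$ \emph{blocks}. They are much larger than the cubes of $\cD_k$, if $k\ge1$, and no larger than those of $\cD_{k+1}$. A block succeeds if each of its stencil cubes contains a copy of each $P_r$. By \eqref{eq:exist}, blocks succeed independently with probability at least $c$. Each $\ell^{(r)}$ involves only components with $w_j\le\sigma$. Interpolating to the centre of a successful block and summing over $r$ therefore gives a linear statistic with boundedly many bounded weights and with mean $\ell\cdot\beta(\text{centre})+O(\delta)$.

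The cube of $\cD_m$ containing $x$ consists of order $\delta^{-2}$ blocks. By Chernoff's bound, with the stated probability each of its stencil cubes contains $c\delta^{-2}$ successful blocks. Form that many disjoint groups, with one block from each stencil cube in every group. Interpolate to $x$ within each group, and average. As $\ell\in H_{m-1}$, the interpolation error is $O(\delta)$, and the averaging gives $\|\gamma\|_2\le C\delta$. For piecewise-constant $\beta$, every step is exact.
\end{proof}

For Theorem~\ref{thm:general}(ii), take $s=s(\ell)$ and write $\ell$ as a sum of vectors in the spaces $F_{m-1}(w_m+2)$. By \eqref{eq:F}, such a space equals $H_{m-1}\cap F_k(\sigma)$. Every $j\le k$ has $w_j>w_K+2$, and hence $\alpha_j\le1$. So Lemma~\ref{lem:upper} applies to each summand. Use $\sum_i\gamma_iy_i$ when the weights exist and zero otherwise. The mean squared error is at most $C\delta^2$ at every $x$.

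For the upper bound in Theorem~\ref{thm:chain}, apply the lemma to the level-$k$ subtrees of the pattern $P_{|S|,\varnothing}$ of \S\ref{app:chain}. They branch only at members of the chain with $\Delta_{A_i}>0$.

\subsection{A perturbation that the design barely registers}\label{app:pert}
From now on $s=s(\ell)$, $\delta=n^{-1/s}$ and $h_j=\delta^{w_j/d}$. Put $G_j=F_{j-1}(w_j)$. These are the contrasts that are commonly measured in a cube of side $h_j$. By \eqref{eq:F},
\begin{equation}\label{eq:G}
G_j\cap H_j=F_j(w_j)\subseteq G_{j+1}.
\end{equation}

\emph{The component to perturb.} Let $\rho_j$ be the largest $u(P)$ among patterns of level $j-1$ with $V(P)\not\subseteq H_j$. From a maximizing pattern take $g_j\in V(P)$ with $j$th coordinate one. If there is no such pattern, put $\rho_j=-\infty$ and $g_j=e_j$. Call level $j$ \emph{pinned} if $\rho_j\ge w_j$, and \emph{free} otherwise. At a free level, $G_j\subseteq H_j$.

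The $g_j$ form a triangular basis, so $\ell=\sum_jc_jg_j$. Some $j$ has $c_j\ne0$ and $\rho_j\le w_j+2$, since otherwise $\ell$ would lie in $\cK(s')$ for some $s'<s$. Let $m$ be the first such $j$, and put $\sigma=w_m+2$. Every $j<m$ with $c_j\ne0$ is pinned. Therefore
\begin{equation}\label{eq:target}
\ell\cdot b=c_mb_m\quad\text{whenever $b_j=0$ for all $j>m$ and $g_j\cdot b=0$ for all pinned $j<m$.}
\end{equation}

\emph{Hierarchies.} A \emph{hierarchy} is a family of rooted trees with $O(\delta^{-w_1})$ nodes in all, at levels $m,\dots,1$. Each node $\pi$ carries a function $\Psi_\pi\ge0$ on $\cX$. The functions of the roots sum to one, and the function of a node above level one is the sum of those of its children. The region $R_\pi=\{\Psi_\pi>0\}$ of a level-$j$ node has diameter at most $2h_j$ and meets at most $M$ regions of that level, where $M$ is a constant. We regard the units in $R_\pi$ as the children of a level-one node $\pi$.

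Give unit $i$ the \emph{state} $V_i=\spn a(Z_i)$. For a node of level $j$ put
\[
U_\pi=G_j+\sum_{c\text{ child of }\pi}V_c,\qquad V_\pi=U_\pi\cap H_j .
\]
The state $V_\pi$ ranges over a finite set that does not depend on $n$, and it grows with the sample. By \eqref{eq:G} it equals $G_j\cap H_j$ when $R_\pi$ contains no unit. A child $c$ is \emph{exceptional} if $V_c\not\subseteq G_j$. The \emph{census} $\nu_\pi$ is the vector that counts the exceptional children of $\pi$ by state. It determines $U_\pi$ and $V_\pi$.

A \emph{loose copy} of a pattern assigns distinct units in the right cells to its leaves, so that those below each level-$i$ vertex are within $2K^Kh_i$ of one another. Place the leaves one at a time. After the first, exactly $N_{i-1}-N_i$ of them meet the earlier leaves first at level $i$, and each of these is confined to a volume $C\delta^{w_i}$. Thus, for any measurable $E\subseteq\cX$,
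\begin{equation}\label{eq:count}
\E\,\#\{\text{loose copies of $P$ in }E\}\le C|E|\,\delta^{-\bar u(P)}.
\end{equation}

\begin{lemma}[Unusual states have witnesses]\label{lem:wit}
If $\pi$ has level $j$ and $V_\pi\ne G_j\cap H_j$, then $R_\pi$ contains a loose copy of a level-$j$ pattern $P$ with at most $K^K$ leaves such that $V_\pi\subseteq F_j(\bar u(P))$.
\end{lemma}
At level zero a unit is its own witness, because $V_i\subseteq F_0(s)$.
\begin{proof}
At any node, $G_j$ and at most $K$ children span $U_\pi$. So there is a nonempty set $I$ of at most $K^j$ units in $R_\pi$ that alone produces the state $V_\pi$. For $1\le i\le j$, join two units of $I$ if they are within $2h_i$, and take the connected components as the vertices of level $i$. These partitions are nested, and they make $I$ a loose copy of a level-$j$ pattern.

Define $\bar V=\spn a(z)$ at its leaves, and $\bar V(v)=H_i\cap\{G_i+\sum_c\bar V(c)\}$ at a level-$i$ vertex with children $c$. The units of $I$ in any one level-$i$ region lie below a single level-$i$ vertex $v$. By induction and \eqref{eq:G}, the state that they give that node is contained in $\bar V(v)$. In particular $V_\pi\subseteq\bar V(\text{root})$.

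For each $i\le j$, delete every vertex of level $i-1$ with $\bar V\subseteq G_i$, together with its descendants. This does not change $\bar V$ at the survivors. By \eqref{eq:G} and the hypothesis, every surviving vertex above level zero keeps a child. Let $P$ be the pruned pattern.

We claim that for each vertex $v$ of $P$ there is a pattern $P_v$ of the same level with $V(P_v)\supseteq\bar V(v)$ and $u(P_v)\ge\bar u(v)$. Here $\bar u(v)$ refers to the subtree of $P$ below $v$. The claim is trivial at leaves. At level $i$, each child $c$ has $V(P_c)\not\subseteq G_i$, so $u(P_c)<w_i$. Let $P_v$ list these $P_c$ together with patterns of exponent $u\ge w_i$ that span $G_i$. Then $V(P_v)\supseteq\bar V(v)$, and \eqref{eq:rec} gives $u(P_v)=w_i+\sum_c\{u(P_c)-w_i\}\ge\bar u(v)$. The claim at the root proves the lemma.
\end{proof}

\begin{lemma}[Exceptional children are few]\label{lem:few}
For a large enough constant $Q$, the event $\Omega$ that no node has more than $Q$ exceptional children has probability tending to one, uniformly over $\mathcal P$.
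\end{lemma}
\begin{proof}
By \eqref{eq:G} and Lemma~\ref{lem:wit}, an exceptional child of a level-$j$ node $\pi$ contains a loose copy with $\bar u<w_j$. Only finitely many patterns occur, so $\bar u\le w_j-c$. If there are more than $Q$ exceptional children, at least $r=\lceil Q/M\rceil$ of them are disjoint, and their witnesses use different units. By independence and \eqref{eq:count}, the expected number of such $r$-tuples in $R_\pi$ is at most $(C\delta^c)^r$. Take $cr>w_1$ and sum over the nodes.
\end{proof}

Fix such an integer $Q>w_1$. Give each level-$j$ node a vector $g_\pi$. At a pinned level, $g_\pi=g_j$. At a free level, $g_\pi$ is a vector of $U_\pi$ with $j$th coordinate one, or $e_j$ if there is none, chosen as a function $g(\nu_\pi)$ of the census. Put $J_\pi b=b-(g_\pi\cdot b)e_j$.

If a subspace $W\subseteq H_{j-1}$ contains $g_\pi$ or lies in $H_j$, then
\begin{equation}\label{eq:ext}
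b\perp W\cap H_j\quad\Longrightarrow\quad J_\pi b\perp W .
\end{equation}
Indeed, for $v\in W$ we have $v\cdot J_\pi b=(v-v_jg_\pi)\cdot b$ and $v-v_jg_\pi\in W\cap H_j$. By the choice of $g_\pi$, this applies to $W=U_\pi$ and to $W=F_{j-1}(t)$ for every $t\ge w_j$, including $W=G_j$.

For a node $\pi$ of level $j$, let $\pi$ hold the vector $b_\pi=e_j$, and let each node $c$ below it hold $b_c=J_cb_{\mathrm{parent}(c)}$. With $\lambda$ running over the level-one nodes at or below $\pi$, define
\[
\beta^\pi(x)=\sum_\lambda\Psi_\lambda(x)\,b_\lambda,\qquad \br_\pi=\big(a(Z_i)\cdot\beta^\pi(x_i)\big)_{i\le n}.
\]
Thus $\beta^\pi$ is a bump in component $j$, offset by the rougher components, and $\br_\pi$ is its effect on the means.

\begin{lemma}[Few units are affected]\label{lem:res}
On $\Omega$, $\|\br_\pi\|_2\le C$ for every node at a free level. For every root, $\E(\|\br_\pi\|_2^2\ind_\Omega)\le C\delta^{-2}$.
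\end{lemma}
\begin{proof}
The entries of $\br_\pi$ are bounded. So it suffices to count \emph{hits}, meaning pairs $(\lambda,i)$ with $x_i\in R_\lambda$ and $a(Z_i)\cdot b_\lambda\ne0$. We need two facts.

(a) If the vector held by the parent of $c$ is orthogonal to $V_c$, there is no hit at or below $c$. This follows by induction from \eqref{eq:ext} with $W=U_c$.

(b) On $\Omega$, a level-$j$ node holding a vector orthogonal to $G_j$ has at most $Q^j$ hits below it. By (a), only its exceptional children matter, and there are at most $Q$ of them. If $j>1$, then by \eqref{eq:G} and \eqref{eq:ext} each holds a vector orthogonal to $G_{j-1}$, and induction applies.

At a free level $e_j\perp G_j$, so (b) gives the first assertion.

For a root, let $k=\#\{j:w_j>\sigma\}<m$. Choose $\sigma'>\sigma$ so close to $\sigma$ that no $w_j$, and no $\bar u(P)$ for a pattern with at most $K^K$ leaves, lies in $(\sigma,\sigma')$. Since $\rho_m<\sigma'$, we have $e_m\perp F_{m-1}(\sigma')$. By \eqref{eq:F} and \eqref{eq:ext}, every node of level $k+1$ in this tree holds a vector orthogonal to $F_k(\sigma')$.

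Let $c$ be a child of such a node. It accounts for at most $Q^k$ hits. This is trivial if $k=0$. Otherwise it follows from \eqref{eq:ext} and (b), because $G_k\cap H_k=F_k(w_k)\subseteq F_k(\sigma')$. By (a), $c$ accounts for no hit unless $V_c\not\subseteq F_k(\sigma')$. In that case Lemma~\ref{lem:wit} gives it a witness with $\bar u<\sigma'$, and hence $\bar u\le\sigma$. A witness serves at most $M$ such children. By \eqref{eq:count}, the expected number of witnesses in the region of the root is at most $C\delta^{w_m-\sigma}=C\delta^{-2}$.
\end{proof}

\subsection{From the perturbation to a prior}
The maps $J_\pi$ depend on the design, though only through the censuses. The next lemma shows that a random design density can reproduce any weak dependence on a census.

\begin{lemma}[Reading a census]\label{lem:read}
For every $\eta_0\in(0,1)$ there is $\eta>0$, not depending on $n$, with the following property. Each node $\pi$ has a function $\Xi_\pi>0$ on $\Omega$ such that, for every map $\phi$ from censuses of total at most $Q$ into $[1-\eta,1+\eta]$, some finitely supported positive measure $\Lambda_{\pi,\phi}$ on functions $f(x,z)$ satisfies
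\begin{equation}\label{eq:read}
\int\prod_{i\le n}f(x_i,Z_i)\,\Lambda_{\pi,\phi}(df)=\Xi_\pi(\omega)\,\phi(\nu_\pi)\qquad\text{for all }\omega\in\Omega .
\end{equation}
Each $f$ is a product of one factor for each level-one node $\lambda$ at or below $\pi$. That factor takes finitely many values in $[1-\eta_0,1+\eta_0]$ and equals one off $R_\lambda$.
\end{lemma}
\begin{proof}
We find constants $\eta_j\in(0,1)$ by induction on the level $j$, and then take the smallest. Let $\vartheta$ have one coordinate in $[1-\eta_{j-1},1+\eta_{j-1}]$ for each exceptional state. We first construct a measure $\Lambda_\vartheta$ for which the left side of \eqref{eq:read} is $\Xi'(\omega)\vartheta^{\nu_\pi}$, with $\Xi'>0$ free of $\vartheta$.

For $j=1$, take the point mass at the function that equals $\vartheta_{\spn a(z)}$ when $x\in R_\pi$ and $a(z)\notin G_1$, and equals one otherwise. For $j>1$, let $\phi'(\nu)=\vartheta_W$ if the census $\nu$ gives a child the exceptional state $W$, and $\phi'(\nu)=1$ otherwise. Take the product of the measures $\Lambda_{c,\phi'}$ over the children $c$, and multiply the functions. The integral factorizes over the children even when their regions overlap, and we get $\Xi'=\prod_c\Xi_c$.

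Now let $\vartheta$ range over a product grid with $Q+1$ points per axis. The monomials $\vartheta^\nu$ with $|\nu|\le Q$ are linearly independent on this grid. So the linear map $q\mapsto(\sum_\vartheta q_\vartheta\vartheta^\nu)_\nu$ is onto, and hence open. Put $m_\nu=\sum_\vartheta\vartheta^\nu$. For every $\phi$ close enough to one there are then positive $q_\vartheta$ with $\sum_\vartheta q_\vartheta\vartheta^\nu=m_\nu\phi(\nu)$ for all $\nu$. Take $\Lambda_{\pi,\phi}=\sum_\vartheta q_\vartheta\Lambda_\vartheta$ and $\Xi_\pi=m_{\nu_\pi}\Xi'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
\emph{Step 1: a smooth hierarchy.} Let $\psi\ge0$ be a smooth function supported in $(-1,1)^d$ and equal to one on $[-1/4,1/4]^d$, whose integer translates sum to one. At level $j$ use the partition of unity $\psi\{(x-x_0)/h_j-v\}$, $v\in\mathbb Z^d$. If $w_j=0$, use the constant one alone. A level-$j$ node is a choice of one member of each of the partitions $m,\dots,j$ whose product $\Psi_\pi$ is not identically zero on $\cX$. These nodes form a hierarchy. The derivatives of $\Psi_\pi$ of order $r$ are $O(h_j^{-r})$.

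\emph{Step 2: the regression functions.} Let $\kappa>0$ be small. We consider arrays of coefficients $t_\pi$ and put $\beta_j=\sum_{\pi\text{ of level }j}t_\pi\Psi_\pi$ for $j\le m$, and $\beta_j=0$ for $j>m$. Let $b^-_\pi\in\R^K$ list the coefficients of the strict ancestors of $\pi$ by level, with zeros elsewhere. An array is admissible if:
\begin{itemize}
\item $t_\pi\in\{0,\kappa^m\delta\}$ at the roots;
\item $t_\pi=-g_j\cdot b^-_\pi$ at pinned levels $j<m$;
\item $t_\pi\in\Gamma_j=\kappa^j\delta\,\{0,1/Q,\dots,1\}$ at free levels $j<m$.
\end{itemize}
We call the nodes of the last kind free nodes. For small $\kappa$, induction gives $|g_\pi\cdot b^-_\pi|\le C\kappa^{j+1}\delta$ for every census, and $|t_\pi|\le\kappa^j\delta$. The regions have bounded overlap, and $h_j^{\alpha_j}=\delta$ for finite $\alpha_j$. So $\beta_j$ has H\"older norm at most $C\kappa$, and it is constant if $\alpha_j=\infty$. Thus Assumption~\ref{as:smooth} holds. Each $\beta(x)$ is a convex combination of the coefficient vectors of paths from a root to level one. Hence \eqref{eq:target} gives $\theta=c_m\beta_m$.

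Let $\mathsf L_t$, $t\in\Gamma_j$, be the Lagrange polynomials of the grid $\Gamma_j$, and let $\xi$ be uniform on $\Gamma_j$. Define
\[
q_j(t\mid b,\nu)=\E\,\mathsf L_t\{\xi-g(\nu)\cdot b\}.
\]
These weights sum to one and have the same moments as $\xi-g(\nu)\cdot b$ up to order $Q$. For $b=b^-_\pi$ they equal $1/(Q+1)+O(\kappa)$, so they are probabilities.

\emph{Step 3: the prior.} Choose $\eta_0$ with $\{(1+\eta_0)/(1-\eta_0)\}^{KM}\le\bar p$. Given an admissible array $\mathbf t$, apply Lemma~\ref{lem:read} at every free node with
\[
\phi_\pi(\nu)=(Q+1)\,q_j(t_\pi\mid b^-_\pi,\nu).
\]
This is allowed for small $\kappa$. Let $\Lambda_{\mathbf t}$ be the product of the resulting measures and $f$ the product of the functions. At any point at most $KM$ of the factors differ from one, so $p=f/\!\int\!f$ satisfies Assumption~\ref{as:design}. Give $(\mathbf t,f)$ the prior probability proportional to $(\int f)^n\Lambda_{\mathbf t}(df)$. This is a finitely supported prior on $\mathcal P$, and it does not depend on the data.

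The factor $(\int f)^n$ cancels the normalization of $p$ in the likelihood of the design. By \eqref{eq:read}, the joint density of $(\mathbf t,\omega)$ for $\omega\in\Omega$ is proportional to
\[
\prod_{\pi\text{ free}}\Xi_\pi(\omega)\,q_j(t_\pi\mid b^-_\pi,\nu_\pi).
\]
The $\Xi_\pi$ do not involve $\mathbf t$. So, given $\omega\in\Omega$, the root coefficients are independent and uniform, and the free coefficients are drawn from the top down with the kernels $q_j(\cdot\mid b^-_\pi,\nu_\pi)$.

\emph{Step 4: comparison with a linear model.} Fix $\omega\in\Omega$ and the root coefficients. Consider the ideal rule $t_\pi=\xi_\pi-g_\pi\cdot b^-_\pi$ at free nodes, where the $\xi_\pi$ are independent and uniform on their grids. Replace the kernels $q_j$ by the ideal rule one node at a time, lower levels first.

When $\pi$ is replaced, all free nodes below it already follow the ideal rule. Condition on their $\xi$'s and on all coefficients outside the subtree of $\pi$. The mean vector of the outcomes is then a constant plus $t_\pi\br_\pi$. The two laws of $t_\pi$ are supported in $[-C\delta,C\delta]$ and share $Q$ moments, and $\|\br_\pi\|_2\le C$ by Lemma~\ref{lem:res}. The $(Q+1)$th derivative in $t_\pi$ of the Gaussian density has $L_1$ norm at most $C\|\br_\pi\|_2^{Q+1}$. By Taylor's theorem, the replacement changes the law of the outcomes by at most $C\delta^{Q+1}$ in total variation. All the replacements together change it by $O(\delta^{Q+1-w_1})=o(1)$.

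\emph{Step 5: testing a root.} Under the ideal rule, linearity shows that the mean vector is
\[
\sum_{\pi\text{ root}}t_\pi\br_\pi+\sum_{\pi\text{ free}}\xi_\pi\br_\pi ,
\]
with all coefficients independent. Switching the coefficient of one root $\pi$ therefore changes the law of the outcomes by at most $\kappa^m\delta\|\br_\pi\|_2$ in total variation. The marginal law of $\omega$ is a mixture of design laws from $\mathcal P$, so Lemmas~\ref{lem:few} and~\ref{lem:res} apply to it, with constants free of $\kappa$. Under our prior, every test of $t_\pi$ errs with probability at least
\[
\tfrac12\,\E\big[\ind_\Omega\{1-\kappa^m\delta\|\br_\pi\|_2-o(1)\}\big]\ \ge\ \tfrac12-C\kappa^m-o(1)\ \ge\ \tfrac13 ,
\]
once $\kappa$ is small and $n$ is large.

Wherever $\Psi_\pi(x)=1$ for a root $\pi$, we have $\theta(x)=c_mt_\pi$. At such a point every estimator errs by at least $|c_m|\kappa^m\delta/2$ with probability at least $1/3$. These points include $x_0$ and fill a fixed positive fraction of $\cX$. This proves the pointwise and the integrated bounds. With \S\ref{app:chain}, it also proves the lower bound of Theorem~\ref{thm:chain}.
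\end{proof}

\subsection{The forest posterior}
\begin{lemma}[Least-squares weights are summable]\label{lem:l1}
For every design under which $\theta(x)$ is estimable in the forest model, the least-squares weights satisfy $\|\gamma\|_1\le C$, where $C$ depends only on $K$ and $\ell$.
\end{lemma}
\begin{proof}
The design matrix has one $0/1$ row per unit and one column per tree leaf. The target is the row $r_*$ with entry $\ell_j$ at the leaf of tree $j$ containing $x$, and zeros elsewhere. We use Jacobi's formula \citep[see][]{bental}: if $X$ has full column rank, then
\[
(X^\top X)^{-1}X^\top y=\sum_I\frac{\det(X_I)^2}{\det(X^\top X)}\,X_I^{-1}y_I ,
\]
where the sum is over nonsingular square submatrices formed from rows of $X$, and the coefficients sum to one. Apply it in a basis of the row space. It shows that $\gamma$ is a convex combination of weight vectors, each of which represents $r_*$ by linearly independent rows. It suffices to bound one such vector.

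Take a cube $E\in\cD_j$. Its children are the cubes of $\cD_{j-1}$ inside it, or its units if $j=1$. Consider the weighted sum of the rows in one child. At the leaves of trees $1,\dots,j-1$ inside that child, this sum agrees with $r_*$. So for all children but at most one, the sum is supported on the at most $K$ leaves of trees $j,\dots,K$ that contain $E$. The sums from children that carry nonzero weights are linearly independent. Hence at most $K+1$ children carry weight. In the same way, only the cube of $\cD_K$ containing $x$ carries weight. So at most $(K+1)^K$ weights are nonzero, and Cramer's rule for a nonsingular $0/1$ submatrix bounds them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
Each $\beta_j$ is within $C\epsilon\delta$ of a function that is constant on the cubes of $\cD_j$, and least squares is unbiased for such functions. By Lemma~\ref{lem:l1}, the bias of $\hat\theta(x)$ given $\omega$ is at most $C\epsilon\delta$ whenever $\theta(x)$ is estimable, with $C$ free of $\epsilon$.

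Decompose $\ell$ as in the proof of Theorem~\ref{thm:general}(ii). Outside an event of probability $C_\epsilon e^{-c_\epsilon/\delta^2}$, Lemma~\ref{lem:upper} supplies weights of norm at most $C_\epsilon\delta$ that are exactly unbiased in the forest model. Then $\theta(x)$ is estimable, and $\hat v(x)\le C_\epsilon\delta^2$ by the Gauss--Markov theorem. On the exceptional event the conditional mean squared error is bounded, by Lemma~\ref{lem:l1}. This proves (i).

For (ii) we need a lower bound on $\hat v(x)$. The indicators of the cubes of $\cD_m,\dots,\cD_1$, taken with $\epsilon=1$, form a hierarchy in the sense of \S\ref{app:pert}. Let $\pi$ be its root containing $x$. The function $\beta^\pi$ belongs to the forest model for every $\epsilon\le1$, and $\ell\cdot\beta^\pi(x)=c_m$ by \eqref{eq:target}. Unbiasedness gives $\gamma\cdot\br_\pi=c_m$, and so $\hat v(x)\ge c_m^2/\|\br_\pi\|_2^2$.

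Given $\omega$, the interval covers with probability $\Phi(z-t)-\Phi(-z-t)$. Here $z$ is the normal quantile and $t$ is the bias divided by $\hat v(x)^{1/2}$. This is an even function of $t$ with second derivative bounded by one. So it is within $t^2\le C\epsilon^2\delta^2\|\br_\pi\|_2^2$ of the nominal level. Taking expectations and using Lemmas~\ref{lem:few} and~\ref{lem:res} proves (ii).
\end{proof}

\subsection{Knowledge of the assignment}
\begin{proof}[Proof of Corollary~\ref{cor:design}]
(i) Put $\tilde y=y\prod_{t\in S_0}(4Z_t-2)$. Given $x$ and the treatments outside $S_0$, it has bounded variance and mean $\sum_{A\cap S_0=\varnothing}D^A(Z)\beta_{A\cup S_0}(x)$. This is a factorial model in the remaining treatments, with baseline $\beta_{S_0}$. Our upper bound uses only conditional means and bounded variances, so it applies.

For the lower bound, set $\beta_A=0$ unless $A\supseteq S_0$. A sample from this submodel can be simulated from a sample of the reduced model with Gaussian errors. Toss the coins, keep the outcome if all of them equal one, and otherwise replace it by fresh noise. So the lower bound of the reduced model applies.

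(ii) Fix a small $\tau>0$. Given $\zeta\in\{0,1\}^T$, let each $Z_t$ equal $\zeta_t$ with probability $1/2+\tau$, independently. The linear map from the law of $\zeta$ to the law of $Z$ is invertible and fixes the uniform law. If $\eta_0$ is small enough, every conditional law of $Z$ given $x$ in our prior is therefore the image of a probability law for $\zeta$.

Each density in the prior is constant in $x$ on finitely many sets. Cut these into pieces of volume at most $n^{-3}$, and draw one $\zeta$ independently for each piece. Every resulting design has conditionally independent treatments, and it satisfies Assumption~\ref{as:design} when $\tau$ and $\eta_0$ are small. The joint law of $\mathbf t$ and the data is unchanged on the event that no two units share a piece. That event has probability $1-O(1/n)$, so Step~5 goes through.
\end{proof}

\end{document}
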